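# A SHORT PROOF OF ASYMPTOTIC NORMALITY UNDER ADAPTIVE MATCHING

Claude

*Autonomous unpublished manuscript*

SUMMARY

When treatment is allocated within groups formed from the covariates of the whole sample, neither the units nor the groups are independent. The main theorem of van der Laan, Balzer and Petersen (2012) states that a targeted minimum loss based estimator (TMLE) of the average treatment effect is nevertheless asymptotically normal, even if the outcome regression is misspecified. We give a short proof whose only external inputs, beyond elementary probability, are Hoeffding's inequality and the Lindeberg–Feller theorem. An algebraic identity gives the estimation error with no remainder. A pointwise inequality then controls the effect of the fitted regression on both the estimator and its variance. The published statement is not correct verbatim: it counts one term twice, and its proof uses three regularity properties that its hypotheses do not imply. We prove the corrected theorem for the general class of designs, and show by counterexample that none of the four corrections can be omitted. For pair matched trials, none of them changes the result.

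*Keywords and phrases:* Adaptive matching, asymptotic equicontinuity, average treatment effect, chaining, dependent treatment allocation, Hoeffding's inequality, influence curve, targeted minimum loss based estimation (TMLE).

## 1 Introduction

If each unit in a trial is assigned treatment by its own coin flip, the observations are independent and identically distributed (i.i.d.), and large sample inference is routine. Many trials are run differently. The investigator enrolls $n$ units, records their baseline covariates, pairs similar units, and flips one coin for each pair. The pairing depends on the entire sample, so that even the pairs are dependent.

Van der Laan, Balzer and Petersen (2012), hereafter VBP, called this design adaptive matching. They placed it in a wider class, in which the covariates determine a partition of the sample and treatment is allocated independently across its groups. Their main result, Theorem 2, gives a linear approximation, a normal limit and a variance approximation for the TMLE (van der Laan and Rubin (2006)). The outcome regression may be fitted on the same data, subject to an entropy condition.

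Later work has concentrated on particular designs. Balzer et al. (2015) study the effect conditional on the sampled covariates in pair matched trials. Bai et al. (2022) and Cytrynbaum (2026) derive limit distributions when matched units become close in their covariates. Bai et al. (2024) allow a fitted regression in pair matched trials. Their general theorem assumes that the effect of fitting is negligible, and they verify this for linear and lasso adjustments. Bai et al. (2026) handle Donsker classes for closely matched blocks of fixed size, using a comparison theorem for empirical processes. We know of no other proof at the level of generality of VBP.

The proof in this article starts from the fact that the fitted regression enters the TMLE only through a linear function of the treatment labels. Given the covariates, a group has finitely many possible allocations. The value of this linear function at the allocation that occurs is therefore bounded by its standard deviation, divided by the square root of the probability of that allocation. This bound holds for all regressions at once, and so it holds for one chosen from the data.

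### 1.1 Organization of article

Section 2 describes the design and the estimator. Section 3 gives the exact expansion and the pointwise inequality. Section 4 states the limit theorem and compares it with the published version. Section 5 treats pair matching, and Section 6 concludes. Appendices A and B contain the whole proof. Appendix C contains the counterexamples, on which the proof does not depend.

### 1.2 Novel contributions of this article

We replace three parts of the argument of VBP.

1. They center each observation first at its marginal mean and then at its conditional mean, and expand the estimated treatment mechanism. We use one exact identity.
2. They obtain equicontinuity through Bernstein's inequality, Orlicz norms and the maximal inequality in Theorem 2.2.4 of van der Vaart and Wellner (1996). We use the pointwise inequality, Hoeffding's inequality and a union bound along a chain, all written out.
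3. They analyze a second empirical process, made of squares, to obtain convergence of the variance. We use the pointwise inequality again. This step needs no entropy condition.

The corrections and counterexamples are also new, to our knowledge.

The other ingredients are not ours. Conditioning on all covariates, and the way the two normal limits are combined, come from VBP. Our identity is the usual algebra of augmented inverse probability weighting (Robins et al. (1994)), and versions with a constant treatment probability appear in Section 3 of Bai et al. (2024) and of Bai et al. (2026). Chaining is due to Kolmogorov and Dudley (1967), and we use its union bound form (see Talagrand (2005)). Truncating before chaining is a standard device, and it is well known that entropy in the variance metric does not by itself control an empirical process (see Giné and Zinn (1984)).

## 2 Definition of the estimation problem

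### 2.1 Observed data and design

We observe $(W_i,A_i,Y_i)$, $i=1,\ldots,n$, with $A_i\in\{0,1\}$ and $Y_i\in[0,1]$. The covariates $W^n=(W_1,\ldots,W_n)$ are i.i.d. with law $Q_{W,0}$, and they determine a partition $C_1,\ldots,C_J$ of $\{1,\ldots,n\}$. We call $(A_i:i\in C_j)$ the *allocation* of group $j$. Given $W^n$, the $J$ allocations are independent with known distributions.

Given $W^n$ and $A^n=(A_1,\ldots,A_n)$, the outcomes are independent. Each $Y_i$ follows a common conditional law given $(A_i,W_i)$, with mean $\bar Q_0(A_i,W_i)$. Thus the data of different groups are independent given $W^n$.

We write $P^W$ and $E^W$ for probability and expectation given $W^n$, and put $p_i=P^W(A_i=1)$. An expectation indexed by a function is always computed with the function fixed, and any estimator is substituted afterwards.

### 2.2 Target parameter and TMLE

For a function $h(a,w)$, write $h(w)=h(1,w)-h(0,w)$. The target is the average treatment effect $\psi_0=E\bar Q_0(W)$.

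Let $\bar g_0(a\mid w)=n^{-1}\sum_iP(A_i=a\mid W_i=w)$. VBP estimate it by $\bar g_n$, which is computed from the known design with the empirical distribution in place of $Q_{W,0}$. We use only that $\gamma_i=\bar g_n(1\mid W_i)$ lies in $(0,1)$ and is a function of $W^n$. Put
$$H_i=\frac{A_i}{\gamma_i}-\frac{1-A_i}{1-\gamma_i}.$$
The TMLE takes any initial estimator of $\bar Q_0$ and updates it by logistic regression on $H_i$, with the initial fit as offset. The update $\bar Q_n^*$ and the estimator $\psi_n^*$ satisfy
$$\sum_{i=1}^nH_i\{Y_i-\bar Q_n^*(A_i,W_i)\}=0,\qquad \psi_n^*=\frac1n\sum_{i=1}^n\bar Q_n^*(W_i).\tag{2.1}$$
No other property of the estimator enters the proof.

## 3 An exact expansion of the TMLE

Define the linear functionals
$$v_i(h)=\frac{h(1,W_i)}{\gamma_i}+\frac{h(0,W_i)}{1-\gamma_i}.$$
As in VBP, let $f_i^1(\bar Q)$ be $H_i\{Y_i-\bar Q(A_i,W_i)\}$ minus its conditional mean given $W^n$, and let
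$$f_j(\bar Q)=\sum_{i\in C_j}f_i^1(\bar Q),\qquad X_n(\bar Q)=\frac1{\sqrt n}\sum_{j=1}^Jf_j(\bar Q),$$
$$Z_{W,n}=\frac1{\sqrt n}\sum_{i=1}^n\{\bar Q_0(W_i)-\psi_0\},\qquad Z_{1,g^n}=\frac1{\sqrt n}\sum_{i=1}^n(p_i-\gamma_i)\,v_i(\bar Q_0-\bar Q_n^*).$$

**Theorem 1.** *Let $e_i=Y_i-\bar Q_0(A_i,W_i)$. For every $\bar Q$,*
$$f_i^1(\bar Q)=H_ie_i+(A_i-p_i)\,v_i(\bar Q_0-\bar Q).\tag{3.1}$$
*Every estimator satisfying (2.1) obeys*
$$\sqrt n(\psi_n^*-\psi_0)=X_n(\bar Q_n^*)+Z_{1,g^n}+Z_{W,n}.\tag{3.2}$$

See Appendix A for the proof.

By (3.1), the increments of $f_j$ are linear and do not involve the outcomes:
$$f_j(\bar Q+h)-f_j(\bar Q)=\Delta_j(h)\equiv-\sum_{i\in C_j}(A_i-p_i)\,v_i(h).\tag{3.3}$$
Let $\pi_j$ be the conditional probability, given $W^n$, of the allocation that group $j$ actually receives. Then
$$\pi_j\,\Delta_j(h)^2\le E^W\Delta_j(h)^2\qquad\text{for all }h\text{ simultaneously.}\tag{3.4}$$
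Indeed, the right side is a sum of nonnegative terms, one for each allocation, and the left side is one of those terms.

## 4 The asymptotic normality theorem

Define two seminorms, both determined by $W^n$:
$$\sigma_n^2(h)=\frac1n\sum_jE^W\Delta_j(h)^2,\qquad \rho_n^2(h)=\frac1n\sum_j\max\Delta_j(h)^2.$$
The maximum is over the allocations of positive probability. The first seminorm is that of VBP. Let $B_n(c)=\#\{j:\pi_j<c\}$ count the groups that receive a rare allocation, and let $N(\epsilon,d,\cdot)$ denote covering numbers for a seminorm $d$.

**Theorem 2.** *Let $\mathcal F$ be a class that contains a fixed function $\bar Q^*$ and, with probability one, $\bar Q_n^*$. Put $\mathcal F^d=\mathcal F-\mathcal F$ and $h_n=\bar Q_n^*-\bar Q^*$. Assume the following.*

**Uniform bound:** *There is a constant $M$ with $\max_j\sup_{\bar Q\in\mathcal F}|f_j(\bar Q)|\le M$ almost surely, for all $n$.*

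**Stability of the treatment mechanism:** *For some mean zero functions $IC_i$,*
$$Z_{1,g^n}=n^{-1/2}\sum_iIC_i(W_i)+o_P(1).$$
*The variables $IC_{W,i}=IC_i(W_i)+\bar Q_0(W_i)-\psi_0$ satisfy $n^{-1}\sum_iE\,IC_{W,i}^2\to\sigma_W^2<\infty$ and Lindeberg's condition: $n^{-1}\sum_iE\,IC_{W,i}^2I(|IC_{W,i}|>\epsilon\sqrt n)\to0$ for each $\epsilon>0$.*

**Convergence of the variance:** *$V_n\equiv n^{-1}\sum_jE^Wf_j(\bar Q^*)^2$ converges in probability to a constant $\Sigma_0$.*

**Convergence of the regression:** *$\sigma_n(h_n)=o_P(1)$.*

**Entropy condition:** *For every sequence $\delta_n\to0$,*
$$\int_0^{\delta_n}\sqrt{\log N(\epsilon,\sigma_n,\mathcal F^d)}\,d\epsilon=o_P(1).$$

**Design condition:** *At least one of the following holds.*

*(a) $EB_n(c)=o(\sqrt n)$ for some $c>0$.*

*(b) The two preceding conditions also hold with $\rho_n$ in place of $\sigma_n$.*

*(c) For some constants $K,\kappa>0$, and all $n$, $h\in\mathcal F^d$ and $x>0$,*
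$$P^W\Big(\Big|n^{-1/2}\sum_j\Delta_j(h)\Big|>x\,\sigma_n(h)\Big)\le Ke^{-\kappa x^2}.$$

*Then, with $X_{W,n}=n^{-1/2}\sum_iIC_{W,i}$, we have the following conclusions.*

**Asymptotic equicontinuity:**
$$X_n(\bar Q_n^*)-X_n(\bar Q^*)=o_P(1).\tag{4.1}$$

**Linear approximation:**
$$\sqrt n(\psi_n^*-\psi_0)=X_{W,n}+X_n(\bar Q^*)+o_P(1).\tag{4.2}$$

**Asymptotic normality:** *The pair $(X_{W,n},X_n(\bar Q^*))$ converges in distribution to independent $N(0,\sigma_W^2)$ and $N(0,\Sigma_0)$ variables. Hence $\sqrt n(\psi_n^*-\psi_0)\Rightarrow N(0,\sigma_W^2+\Sigma_0)$.*

**Variance approximation:** *$\Sigma_n\equiv n^{-1}\sum_jf_j(\bar Q_n^*)^2\to\Sigma_0$ in probability.*

**Without the design condition:** *The limits of the pair and of $\Sigma_n$ remain valid. For every $c>0$, (4.1) and (4.2) hold with $R_{n,c}(h_n)$ added to the right side, where*
$$R_{n,c}(h)=\frac1{\sqrt n}\sum_j\big\{\Delta_j(h)I(\pi_j<c)-E^W\Delta_j(h)I(\pi_j<c)\big\}.$$
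*Thus they hold as written if and only if $R_{n,c}(h_n)=o_P(1)$.*

See Appendix B for the proof.

Condition (a) holds, with $B_n(c)=0$, for pair matching, for complete randomization within groups of bounded size, and for independent assignment with probabilities bounded away from 0 and 1.

Condition (b) does not restrict the allocation probabilities. Suppose the group sizes are bounded and the $\gamma_i$ stay away from 0 and 1. Then $\rho_n^2(h)$ is at most a constant times $n^{-1}\sum_{i,a}h(a,W_i)^2$. So (b) holds for every such design if $\mathcal F$ has a finite uniform entropy integral and $h_n\to0$ in this empirical norm.

Condition (c) is the tail bound on which the proof of VBP rests. We include it so that the theorem covers every case in which that bound is true.

### 4.1 Comparison with the published statement

We do not need VBP's assumption that $\liminf J/n>0$, nor convergence of variances and covariances away from $\bar Q^*$. They also comment on how their linearity hypotheses might be verified, partly under unspecified regularity conditions. We keep stability as a hypothesis, as they do, and do not revisit those comments. The four corrections are as follows.

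**(i) A term counted twice.** VBP assume that
$$Z_{W,n,\bar g_n}=\sqrt n\int(\bar g_0-\bar g_n)(1\mid w)\sum_{a=0}^1\frac{(\bar Q_0-\bar Q_n^*)(a,w)}{\bar g_n(a\mid w)}\,dQ_{W,0}(w)$$
is asymptotically linear, and they add its influence curve to $IC_{W,i}$. The exact identity (3.2) has no such term. Their Appendix B evaluates the average marginal mean of $H_i\{Y_i-\bar Q(A_i,W_i)\}$ as if $\bar g_n=\bar g_0$, and the difference that is dropped would have cancelled the term. Their formula becomes correct, and agrees with ours, if their stability hypothesis is applied to $Z_{1,g^n}-Z_{W,n,\bar g_n}$. Nothing changes when $\bar g_n=\bar g_0$.

**(ii) The design condition.** VBP deduce (c) from Bernstein's inequality, by bounding $2\exp\{-x^2/(2+2Mx/3)\}$ by a Gaussian tail. That bound fails for large $x$.

**(iii) The uniform bound.** Their notation leaves open whether the bound concerns units or groups. Their proof uses it for groups, as we do. For bounded group sizes, a bound for units suffices.

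**(iv) Lindeberg's condition.** They deduce normality of $X_{W,n}$ from bounded variances alone. The added condition is automatic if the squares of the influence curves are uniformly integrable.

**Theorem 3.** *None of these corrections can be omitted, even when the other three are made.*

*(i) There is an example satisfying the hypotheses of both versions in which the limit is $N(0,3/16)$, while the published formula gives $N(0,1/4)$.*

*(ii) Let $\omega_n\to\infty$. There is an example satisfying every hypothesis except the design condition, with $EB_n(1/2)=O(\omega_n\sqrt n)$, in which $\sqrt n(\psi_n^*-\psi_0)\to-2$ in probability along a subsequence.*

*(iii) If only the $f_i^1$ are assumed bounded, the limit need not be normal.*

*(iv) If Lindeberg's condition is replaced by bounded variances, $X_{W,n}$ need not converge to $N(0,\sigma_W^2)$.*

Part (ii) also shows that the order $\sqrt n$ in (a) cannot be raised by any factor tending to infinity. The examples are in Appendix C.

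## 5 Pair matched trials

Suppose each group is a pair $\{j_1,j_2\}$ and a fair coin selects its treated member. Let the functions in $\mathcal F$ take values in $[0,1]$. Then $p_i=\gamma_i=\pi_j=1/2$, so
$$Z_{1,g^n}=Z_{W,n,\bar g_n}=0,\qquad B_n(1/2)=0,\qquad |f_j|\le8.$$
We may take the bounded influence curve $IC_{W,i}=\bar Q_0(W_i)-\psi_0$. Only the two convergence conditions and the entropy condition remain, and we obtain the published conclusions with $\sigma_W^2=\operatorname{Var}\bar Q_0(W)$.

Formula (3.1) also gives the gain from matching. With $u_i=\sum_a(\bar Q_0-\bar Q^*)(a,W_i)$, it reads
$$f_j(\bar Q^*)=\sum_{i\in C_j}H_ie_i+(2A_{j_1}-1)(u_{j_1}-u_{j_2}).$$
The $e_i$ are independent and centered given $(W^n,A^n)$, so
$$V_n=\frac4n\sum_iE^We_i^2+\frac1n\sum_j(u_{j_1}-u_{j_2})^2.$$
With an independent fair coin for each unit, the last term would be $n^{-1}\sum_iu_i^2$. Matching therefore lowers $V_n$ by $(2/n)\sum_ju_{j_1}u_{j_2}$. Multiplying out and taking expectations gives the four covariance terms in Theorems 3 and 4 of VBP.

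## 6 Summary

Under adaptive matching, the error of the TMLE is exactly a conditionally centered sum over groups plus two terms that reflect the sampling of covariates. The fitted regression enters that sum linearly, through the treatment labels. Inequality (3.4) turns variance bounds into pointwise bounds on all allocations that are not rare, and this yields both equicontinuity and convergence of the variance. Rare allocations are the only obstacle to equicontinuity under the entropy condition of VBP, and they are harmless when their expected number is $o(\sqrt n)$.

## A Appendix: Proof of Theorem 1

Checking the cases $A_i=1$ and $A_i=0$ shows that, for every $h$,
$$H_i\,h(A_i,W_i)=h(W_i)+(A_i-\gamma_i)\,v_i(h).$$
With $h=\bar Q_0-\bar Q$, this gives
$$H_i\{Y_i-\bar Q(A_i,W_i)\}+\bar Q(W_i)=\big[H_ie_i+(A_i-p_i)v_i(h)\big]+(p_i-\gamma_i)v_i(h)+\bar Q_0(W_i).$$
The bracket has conditional mean zero, while $\bar Q(W_i)$ and the last two terms are functions of $W^n$. This proves (3.1).

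Now put $\bar Q=\bar Q_n^*$ and sum over $i$. By (2.1), the left side sums to $n\psi_n^*$. Subtracting $n\psi_0$ and dividing by $\sqrt n$ gives (3.2). □

## B Appendix: Proof of Theorem 2

We use two classical facts about independent random variables.

- **Hoeffding's inequality** (Hoeffding (1963), Theorem 2). If $|\xi_j|\le b_j$, then $|\sum_j(\xi_j-E\xi_j)|$ exceeds $x(\sum_jb_j^2)^{1/2}$ with probability at most $2e^{-x^2/2}$.
- **The Lindeberg–Feller theorem** (van der Vaart (1998), Proposition 2.27). If $E\xi_{nj}=0$, $\sum_jE\xi_{nj}^2\to s^2\in[0,\infty)$ and $\sum_jE\xi_{nj}^2I(|\xi_{nj}|>\epsilon)\to0$ for every $\epsilon>0$, then $\sum_j\xi_{nj}\Rightarrow N(0,s^2)$.

**Lemma B.1.** *Let $L_n$ be a linear functional determined by $(W^n,A^n)$, and let $d_n$ be a seminorm determined by $W^n$. Suppose that, for constants $K,\kappa>0$,*
$$P^W\big(|L_n(h)|>x\,d_n(h)\big)\le Ke^{-\kappa x^2}\qquad(h\in\mathcal F^d,\ x>0).\tag{B.1}$$
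*If $d_n(h_n)=o_P(1)$ and the entropy condition holds for $d_n$, then $L_n(h_n)=o_P(1)$.*

*Proof.* Choose integers $m=m_n\to\infty$ with $P(d_n(h_n)>2^{-m})\to0$. Put
$$N_k=N(2^{-k-1},d_n,\mathcal F^d),\qquad x_k=\sqrt{(k+2\log N_k)/\kappa},\qquad \mathcal E_n=3\sum_{k>m}2^{-k}x_k.$$
By monotonicity, $\sum_{k>m}2^{-k}\sqrt{\log N_k}$ is at most four times the entropy integral up to $2^{-m}$. Hence $\mathcal E_n=o_P(1)$.

Fix $W^n$ with $\mathcal E_n<\infty$, and let $\mathcal F_m=\{\bar Q^*\}$. Since $\mathcal F-\bar Q^*\subset\mathcal F^d$, for each $k>m$ there is a $2^{-k}$-net $\mathcal F_k\subset\mathcal F$ with at most $N_k$ points. Apply (B.1) to the at most $N_k^2$ pairs at each level. Outside an event of conditional probability at most $\sum_{k>m}Ke^{-k}\le Ke^{-m}$, we get
$$|L_n(q-q')|\le x_k\,d_n(q-q')\qquad\text{for all }k>m,\ q\in\mathcal F_k,\ q'\in\mathcal F_{k-1}.$$
Suppose this holds and $d_n(h_n)\le2^{-m}$. For $k\ge m$, pick $q_k\in\mathcal F_k$ within $2^{-k}$ of $\bar Q_n^*$. Then $d_n(q_k-q_{k-1})\le3\cdot2^{-k}$, and telescoping gives $|L_n(q_k-\bar Q^*)|\le\mathcal E_n$ for every $k$.

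To pass to the limit, take $x$ so large that $Ke^{-\kappa x^2}$ is below the conditional probability of the observed $A^n$. At that value of $A^n$, (B.1) forces $|L_n|\le x\,d_n$ on all of $\mathcal F^d$. So $L_n(\bar Q_n^*-q_k)\to0$ as $k\to\infty$. We conclude that $|L_n(h_n)|\le\mathcal E_n$ with probability tending to one. □

**Asymptotic equicontinuity.** Fix $c>0$ and let
$$L_n(h)=\frac1{\sqrt n}\sum_j\big\{\Delta_j(h)I(\pi_j\ge c)-E^W\Delta_j(h)I(\pi_j\ge c)\big\}.$$
The summands are independent given $W^n$. By (3.4),
$$|\Delta_j(h)|\,I(\pi_j\ge c)\le\{E^W\Delta_j(h)^2/c\}^{1/2}.$$
Hoeffding's inequality gives (B.1) with $d_n=\sigma_n$, $K=2$ and $\kappa=c/2$, so $L_n(h_n)=o_P(1)$. Since $E^W\Delta_j(h)=0$, (3.3) yields
$$X_n(\bar Q_n^*)-X_n(\bar Q^*)=L_n(h_n)+R_{n,c}(h_n)=R_{n,c}(h_n)+o_P(1).\tag{B.2}$$
Under (a), (4.1) follows because
$$|R_{n,c}(h_n)|\le2Mn^{-1/2}\{B_n(c)+E^WB_n(c)\},$$
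and the right side has mean $o(1)$. Under (b) or (c), apply the lemma to $n^{-1/2}\sum_j\Delta_j$ itself. For (b), take $d_n=\rho_n$, for which (B.1) is Hoeffding's inequality. For (c), take $d_n=\sigma_n$. The design condition is not used again.

**Linear approximation.** The stability hypothesis says that $Z_{1,g^n}+Z_{W,n}=X_{W,n}+o_P(1)$. Substituting this and (4.1) into (3.2) gives (4.2). Using (B.2) in place of (4.1) gives the version with $R_{n,c}(h_n)$.

**Asymptotic normality.** By passing to subsequences, we may assume that $V_n\to\Sigma_0$ almost surely. Given $W^n$, the summands of $X_n(\bar Q^*)$ are independent, centered and bounded by $M/\sqrt n$, and their variances sum to $V_n$. The Lindeberg–Feller theorem gives $E^We^{\mathrm itX_n(\bar Q^*)}\to e^{-t^2\Sigma_0/2}$ almost surely. It also gives $X_{W,n}\Rightarrow N(0,\sigma_W^2)$. Since $X_{W,n}$ is a function of $W^n$, bounded convergence yields
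$$Ee^{\mathrm isX_{W,n}+\mathrm itX_n(\bar Q^*)}=e^{-t^2\Sigma_0/2}\,Ee^{\mathrm isX_{W,n}}+o(1)\to e^{-(s^2\sigma_W^2+t^2\Sigma_0)/2}.$$

**Variance approximation.** By (3.4), for every $c>0$,
$$\frac1n\sum_j\Delta_j(h_n)^2\le\frac{\sigma_n^2(h_n)}c+\frac{4M^2B_n(c)}n.\tag{B.3}$$
At most $n/\ell$ groups have more than $\ell$ members, and each other group has at most $2^\ell$ allocations. Hence $EB_n(c)/n\le1/\ell+2^\ell c$. Letting $n\to\infty$, then $c\to0$, then $\ell\to\infty$ shows that the left side of (B.3) is $o_P(1)$. By the triangle inequality in $\mathbb R^J$,
$$\Sigma_n^{1/2}=\Big\{\frac1n\sum_jf_j(\bar Q^*)^2\Big\}^{1/2}+o_P(1).$$
The average in braces has conditional mean $V_n$ and conditional variance at most $M^4/n$. It therefore converges to $\Sigma_0$ in probability. □

## C Appendix: Proof of Theorem 3

An initial estimator that already solves the first equation in (2.1) is unchanged by the targeting step, because the logistic loss is strictly convex in the fluctuation parameter. It is therefore enough to exhibit solutions of (2.1). In each example $n\ge2$ and $J/n\to1$. The outcome is constant, so $\psi_0=0$, $e_i=0$ and $Z_{W,n}=0$.

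For parts (i), (iii) and (iv), let $Y\equiv3/4$, $\bar Q^*=1/2$ and $\mathcal F=\{1/2+t(2a-1):|t|\le1/4\}$. Equation (2.1) is solved by
$$t_n=\frac{\sum_iH_i}{4\sum_i|H_i|},\qquad\psi_n^*=2t_n.$$
In these three examples $\sigma_n$ is bounded on the one-dimensional class $\mathcal F^d$, so the entropy condition holds.

**Part (i).** Let $W_i$ be Bernoulli$(1/2)$. Given $W^n$, assign treatments independently with $p_i=1/4+W_{i+1}/2$, reading indices modulo $n$. Then $\bar g_0=1/2$, and every $\gamma_i$ equals $\gamma=n^{-1}\sum_ip_i$, which tends to $1/2$ almost surely. Also $B_n(1/4)=0$.

Since $\sum_iH_i=\sum_i(A_i-p_i)/\{\gamma(1-\gamma)\}$ and $|H_i|\ge1$, we have $t_n=o_P(1)$. The number $v=v_i(\bar Q_0-\bar Q_n^*)$ does not depend on $i$ and tends to 1. Thus $Z_{1,g^n}=0$, while
$$Z_{W,n,\bar g_n}=\sqrt n\,(1/2-\gamma)\,v=\frac1{\sqrt n}\sum_i(1/4-W_i/2)+o_P(1).$$
Because $p_i(1-p_i)=3/16$, all conditional variances and covariances of $X_n$ on $\mathcal F$ converge almost surely to $3/16$. Theorem 2 gives the limit $N(0,3/16)$. The published formula adds $\operatorname{Var}(W/2)=1/16$ to the variance.

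**Part (ii).** Let $W$ be uniform on $(0,1)$, $Y\equiv1/2$ and $\bar Q^*=\bar Q_0=1/2$. Put $r_1=8$. Given $r_k$, choose an even $n_k\ge r_k^4$ with $\omega_{n_k}\ge r_k$, and put $m_k=r_k\sqrt{n_k}$ and $r_{k+1}=n_k$. Let $\mathcal F$ consist of the functions
$$\tfrac12+t(2a-1)+I(w\in S)/r_l,\qquad |t|\le\tfrac18,\quad l\ge1,\quad \#S\le2m_l.$$
Assign treatments independently, with $p_i=\eta$ for odd $i$ and $p_i=1-\eta$ for even $i$. Take $\eta=m_k/n\le n^{-1/4}$ if $n=n_k$, and $\eta=n^{-2}$ for all other $n$. Then $\bar g_n=\bar g_0\in[1/3,2/3]$, the uniform bound holds, and $EB_n(1/2)=n\eta=O(\omega_n\sqrt n)$.

We next check the entropy condition. Here $\sigma_n^2(h)=\eta(1-\eta)n^{-1}\sum_iv_i(h)^2$ comes from a Euclidean norm on $\mathbb R^n$. A ball of radius $R$ is covered by $(3R/\epsilon)^n$ balls of radius $\epsilon\le R$, so its entropy integral is $O(R\sqrt n)$. If $n\notin\{n_k\}$, all of $\mathcal F$ lies within $O(1/n)$ of $\bar Q_0$, and this bound suffices.

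If $n=n_k$, then $\gamma_i=1/2$ and $v_i(\bar Q-\bar Q_0)=4I(W_i\in S)/r_l$. The members with $l>k$ lie within $4/n$ of $\bar Q_0$, so the same bound applies to them. The members with $l\le k$ give at most $k(n+1)^{2m_k}$ distinct vectors. Since the $W_i$ are almost surely distinct and $m_l/r_l^2\le1/\eta$, they satisfy
$$\sigma_n^2(\bar Q-\bar Q_0)\le\frac{32\,\eta\, m_l}{n\,r_l^2}\le\frac{32}n.$$
Their entropy integral is thus $O(\sqrt{m_k\log n/n})=O(\sqrt{\eta\log n})=o(1)$. The entropy condition follows from $N(2\epsilon,\sigma_n,\mathcal F^d)\le N(\epsilon,\sigma_n,\mathcal F)^2$. The $\sigma_n$-diameter of $\mathcal F$ tends to zero, so $\sigma_n(h_n)\to0$ and all limiting variances and covariances are zero.

It remains to choose the estimator. For $n\notin\{n_k\}$, take $\bar Q_n^*=\bar Q_0$. For $n=n_k$, let $T$ count the couples $(2i-1,2i)$ in which both units are treated. It is binomial with parameters $n/2$ and $\eta(1-\eta)$, so $T/m_k\to1/2$ in probability. If $T>m_k$, take $\bar Q_n^*=\bar Q_0$. Otherwise take $l=k$, let $S$ be the set of covariates of these couples, and put $t=-2T/(nr_k)$. This solves (2.1).

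The values $p_i-1/2$ cancel within each couple, so $Z_{1,g^n}=0$ and stability holds with $IC_i=0$. Yet, with probability tending to one along $n=n_k$,
$$\sqrt n(\psi_n^*-\psi_0)=2t\sqrt n=-4T/m_k,$$
which tends to $-2$ in probability.

**Part (iii).** Let the first $\lfloor\sqrt n\rfloor$ units form one group and receive a common treatment from one fair coin. Give every other unit its own fair coin. Then $Z_{1,g^n}=0$, $B_n(1/2)=0$, and $f_i^1(\bar Q)=A_i-1/2$ for all $\bar Q\in\mathcal F$. Hence $\sigma_n=0$ on $\mathcal F^d$ and $V_n\to1/2$. However,
$$\sqrt n\,\psi_n^*=\frac1{\sqrt n}\sum_i(A_i-1/2)\Rightarrow(\xi+G)/2,$$
where $\xi$ is a random sign and $G$ is an independent standard normal variable. This limit is not normal.

**Part (iv).** Let $W$ be uniform and give each unit its own fair coin, so that $Z_{1,g^n}=0$. Let $IC_i(W_i)$ equal $i$ and $-i$ with probability $1/(2i^2)$ each, and zero otherwise. By the Borel–Cantelli lemma, $n^{-1/2}\sum_iIC_i(W_i)\to0$ almost surely, so these functions do represent $Z_{1,g^n}$. Each has variance one, giving $\sigma_W^2=1$, whereas $X_{W,n}\to0$. □
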